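# ADDITIVE SECURITY GAMES: THE PHASE DIAGRAM AND THE FREQUENCIES OF EQUILIBRIUM TYPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clanin and Bhattacharya sorted the Nash equilibria of additive security games into seven types. In this work, we ask where each type occurs as the two players' budgets vary, and how often. For a game on $m$ targets with distinct payoff parameters, we show that the square of real-valued budgets is tiled by $O(m^2)$ rectangles, each carrying one of four types. The other three types are confined to the seams. The area of each type is an explicit sum over pairs of targets, and the tiling yields equilibrium payoffs for all integer budget pairs in $O(m^2)$ total time. We then consider independent, identically distributed targets with a bounded, continuous, positive payoff density, and budgets proportional to $m$. Off one curve of budget ratios, we obtain the limiting law of the type in closed form. A single type prevails above the curve, while below it three types each keep positive probability. Finally, we show that below the curve one additional defender resource lowers the defender's payoff by more than any prescribed constant with probability bounded away from zero.

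Subject Classification: 91A68, 91A05, 60F05.

## 1. Introduction

When two adversaries spread limited resources over the same objects, the outcome depends both on what the objects are worth and on how much each side has to spend. Security games are a prominent example: a defender covers some targets while an attacker strikes several of them. A game is *additive* if each player's payoff is a sum over the attacked targets. The budgets are usually part of the input. In the present work they are the variables.

The compact description of these games by marginal probabilities was developed by Kiekintveld et al. (2009). For multiple attacker resources, Korzhyk et al. (2011) characterize Nash equilibria by two thresholds and prove that equilibria are interchangeable. They compute one in $O(m^2)$ time by raising the defender's budget continuously with the attacker's budget fixed. Emadi and Bhattacharya (2020) obtain linear time for zero-sum games with fully protective resources. Clanin and Bhattacharya (2022) divide the equilibria of general-sum games into seven types, give feasibility and uniqueness results, and show that each type occurs in some game. Their algorithm finds the type of an instance by testing candidates. This suggests a question which, to our knowledge, has not been asked: *how are the types arranged in the plane of budgets, and how common is each?*

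Parameter regimes have been described in neighboring models. Xu and Lui (2022) divide the budget plane of a concave security game into four domains according to which budgets bind, and observe that a larger attack budget can hurt both players. Wu and Amin (2018) obtain regimes in terms of the costs of attack and defense. Bahamondes and Dahan (2024) solve a zero-sum hide-and-seek game whose equilibrium pattern depends on the two resource levels.

Random security games have been studied mainly as benchmarks. Jain et al. (2012) locate hard instances experimentally, and Krever et al. (2025) bound the defender's utility in uniformly random instances. For random normal-form games, McLennan (2005) counts equilibria with a given support by an integral formula. Our probabilistic argument belongs to the same Kac–Rice tradition (Azaïs and Wschebor, 2009).

Our contributions concern general-sum additive games with homogeneous resources, each covering one target. The first three assume distinct payoff parameters (Assumption 1). The last two assume independent random targets (Assumption 2) and budgets proportional to $m$.

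1. We show that the square of real-valued budgets is tiled by explicit rectangles of types I.A.i, I.B.ii, I.B.iii and II (Theorem 1).
2. We give an exact formula for the area of each type. Every ordered pair of targets contributes one unit of area, divided among the four types by a rule involving only that pair (Theorem 2).
3. We compute equilibrium payoffs and implicitly represented equilibria for all $(m-1)^2$ integer budget pairs in optimal $O(m^2)$ time (Theorem 3). Running the algorithm of Korzhyk et al. for each attacker budget takes $O(m^3)$, as would running even a linear-time solver on each pair.
4. Off one curve of budget ratios, we determine the limiting law of the type at prescribed budgets. Below the curve there is no zero-one law: the three limiting probabilities are the normalized terms of a Jacobian determinant (Theorem 4).
5. Below the same curve, we show that one more defender resource causes a loss exceeding any given constant with probability bounded away from zero (Theorem 5).

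### 1.1. Security Game Formulation

The targets are $1,\dots,m$. An attack on target $i$ pays the attacker $U_a^c(i)$ if $i$ is covered and $U_a^u(i)$ otherwise. The corresponding defender payoffs are $U_d^c(i)$ and $U_d^u(i)$. We abbreviate

$$\ell_i=U_a^c(i),\quad u_i=U_a^u(i),\quad w_i=U_d^u(i),\quad a_i=u_i-\ell_i>0,\quad d_i=U_d^c(i)-U_d^u(i)>0.$$

Given budgets $k=(k_a,k_d)\in(0,m)^2$, the players choose $\alpha,\beta\in[0,1]^m$ with $\sum_i\alpha_i=k_a$ and $\sum_i\beta_i=k_d$. They receive

$$v_a=\sum_i\alpha_i(u_i-a_i\beta_i),\qquad v_d=\sum_i\alpha_i(w_i+d_i\beta_i).$$

For integer budgets, $\alpha$ and $\beta$ are the marginals of mixed strategies over sets of $k_a$ and $k_d$ targets. Uniqueness always refers to these marginals. An equilibrium exists for every real $k$, by Nash's theorem applied to the vertices of the two strategy polytopes.

Following Clanin and Bhattacharya (2022), partition the targets at an equilibrium as follows.

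| | $\alpha_i=0$ | $0<\alpha_i<1$ | $\alpha_i=1$ |
|---|---|---|---|
| $\beta_i=0$ | $I_1$ | $I_2$ | $I_3$ |
| $0<\beta_i<1$ | $I_4$ | $I_5$ | $I_6$ |
| $\beta_i=1$ | $I_7$ | $I_8$ | $I_9$ |

The equilibrium has Type II if $I_4\cup I_7\neq\emptyset$, and Type I otherwise. A Type I equilibrium carries the letter A if $I_6=\emptyset$, and B otherwise. It carries the numeral ii if $I_2\ne\emptyset$, iii if $I_8\neq\emptyset$, and i if both sets are empty. The seven resulting types are mutually exclusive under the following standing assumption, also taken from that work.

**Assumption 1.** The $2m$ numbers $\ell_i,u_i$ are distinct, and so are the $m$ numbers $d_i$.

## 2. Results

Our approach is to fix the two equilibrium thresholds and ask which budgets they can support.

### 2.1. Structural Analysis of Thresholds

Let $H(x)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $x<0$, $x=0$ or $x>0$. A best response fills targets in decreasing order of marginal payoff. Hence, as in Korzhyk et al. (2011), $(\alpha,\beta)$ is an equilibrium if and only if there are *thresholds* $c=(c_1,c_2)$ such that

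$$\alpha_i\in H(u_i-a_i\beta_i-c_1),\qquad \beta_i\in H(d_i\alpha_i-c_2)\qquad\text{for all }i.\tag{1}$$

Since some $\beta_i<1$, we have $c_2\ge0$. Define

$$\lambda_i(t)=\min\{1,t/d_i\},\qquad \phi_i(t)=\min\{1,\max\{0,(u_i-t)/a_i\}\}.$$

Our first lemma separates the two strategies in (1).

**Lemma 1.** *If $c_2>0$, condition (1) holds for target $i$ if and only if*

$$\alpha_i\in\lambda_i(c_2)H(u_i-c_1)+(1-\lambda_i(c_2))H(\ell_i-c_1),\qquad\beta_i\in\phi_i(c_1)H(d_i-c_2).\tag{2}$$

*Proof.* Write $\lambda=\lambda_i(c_2)$ and $\phi=\phi_i(c_1)$. If $d_i<c_2$, then $\lambda=1$, and (1) says that $\beta_i=0$ and $\alpha_i\in H(u_i-c_1)$.

If $d_i=c_2$, then $\lambda=1$, and the second condition in (1) says that $\beta_i=0$ or $\alpha_i=1$. For $c_1\ge u_i$, the solutions are $\beta_i=0$, $\alpha_i\in H(u_i-c_1)$. For $c_1<u_i$, they are $\alpha_i=1$, $\beta_i\in[0,\phi]$.

If $d_i>c_2$, the second condition places $(\alpha_i,\beta_i)$ on the staircase through $(0,0),(\lambda,0),(\lambda,1),(1,1)$. The first condition selects $(0,0)$ when $c_1>u_i$, the bottom step when $c_1=u_i$, the point $(\lambda,\phi)$ when $\ell_i<c_1<u_i$, the top step when $c_1=\ell_i$, and $(1,1)$ when $c_1<\ell_i$. Each case agrees with (2). ∎

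The lines $c_1=\ell_i$, $c_1=u_i$ and $c_2=d_i$ form a *grid* in the half-plane $c_2>0$. Its open faces are called *cells*. Put

$$N(c)=\{i:\ell_i<c_1<u_i,\ d_i>c_2\}.$$

When $c$ avoids the three lines of target $i$, (2) has a single solution $(\alpha_i,\beta_i)=\xi_i(c)$. It equals $(c_2/d_i,(u_i-c_1)/a_i)$ if $i\in N(c)$, and is one of $(0,0),(1,0),(1,1)$ otherwise.

**Definition 1.** An equilibrium with $c_2>0$ is *regular* if one of the following holds:

- (a) $c$ lies in a cell and $N(c)\ne\emptyset$;
- (b) $c=(u_i,d_j)$, with $0<\alpha_i<\lambda_i(d_j)$ and $0<\beta_j<\phi_j(u_i)$;
- (c) $c=(\ell_i,d_j)$, with $\lambda_i(d_j)<\alpha_i<1$ and $0<\beta_j<\phi_j(\ell_i)$.

In (b) and (c) we have $i\ne j$, because $\phi_i(u_i)=0$ and $\lambda_i(d_i)=1$. By (2), $j\in I_6$ in both cases, while $i\in I_2$ in (b) and $i\in I_8$ in (c). The three cases therefore have types I.A.i, I.B.ii and I.B.iii. In (b) and (c) we also have

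$$d_i\alpha_i\neq c_2,\qquad u_j-a_j\beta_j\ne c_1.\tag{3}$$

**Lemma 2.** *If an equilibrium with $c_2>0$ is not regular, then one of the following holds:*

- *(i) $N(c)=\emptyset$ and $k\in\mathbb Z^2$;*
- *(ii) $c_1\in\{\ell_i,u_i\}$ for some $i$, and $k_d=\sum_{t\in E}\phi_t(c_1)$ for some set $E\supseteq N(c)$;*
- *(iii) $c_2=d_j$ for some $j$, and $k_a-\sum_{t\in E}\lambda_t(c_2)\in\mathbb Z$ for some set $E\supseteq N(c)$.*

*Proof.* If $c$ lies in a cell, (i) holds. Otherwise, call a strategy *extreme* if each coordinate is an endpoint of its interval in (2). An extreme $\beta$ has $\beta_t\in\{0,\phi_t(c_1)\}$, which gives the equation in (ii). An extreme $\alpha$ has $\alpha_t\in\{0,\lambda_t(c_2),1\}$, which gives the relation in (iii). If $c$ lies only on a vertical line, $\beta$ is extreme. If it lies only on a horizontal line, $\alpha$ is extreme. At a vertex, failure of regularity means that at least one of them is extreme. ∎

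We next treat $c_2=0$. Let $\ell_{(n)}$ be the $n$th largest of the $\ell_i$, and put $h_n=\sum_j\phi_j(\ell_{(n)})$. The sequence $h_n$ is nondecreasing.

**Lemma 3.** *Let $n=\lceil k_a\rceil$. An equilibrium with $c_2=0$ exists if and only if $k_d\ge h_n$. If $k_d>h_n$, every equilibrium has Type II.*

*Proof.* Write $\phi_j=\phi_j(\ell_{(n)})$. Suppose $c_2=0$. Every target with $\alpha_i>0$ has $\beta_i=1$, and hence $\ell_i\geq c_1$. There are at least $n$ such targets, so $c_1\le\ell_{(n)}$. Every other target satisfies $u_j-a_j\beta_j\le c_1$. Thus $\beta_j\ge\phi_j$ for all $j$, and $k_d\ge h_n$.

Conversely, suppose $k_d\ge h_n$. Let the attacker fill targets in decreasing order of $\ell_i$, and set

$$\beta_j=\phi_j+(1-\phi_j)\frac{k_d-h_n}{m-h_n}.$$

Then (1) holds with $c=(\ell_{(n)},0)$.

If $k_d>h_n$, any defender strategy has $\beta_j>\phi_j$ for some $j$. Then $\beta_j>0$ and $u_j-a_j\beta_j<\ell_{(n)}$. At least $n\ge k_a$ targets pay the attacker strictly more than $j$, so a best response has $\alpha_j=0$. ∎

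### 2.2. Uniqueness and the Tiling of the Budget Square

The next lemma is essentially contained in Korzhyk et al. (2011) and in Clanin and Bhattacharya (2022, Corollary 1). We include a proof for real budgets.

**Lemma 4.** *Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be equilibria for the same budgets, with thresholds $c$ and $c'$. If $c_1\ne c_1'$, then $\alpha=\alpha'$. If $c_2\neq c_2'$, then $\beta=\beta'$.*

*Proof.* By (1),

$$\alpha_i>\alpha_i'\implies a_i(\beta_i'-\beta_i)\ge c_1-c_1',\qquad\beta_i>\beta_i'\implies d_i(\alpha_i-\alpha_i')\ge c_2-c_2',$$

and likewise with the equilibria exchanged. Suppose $c_1>c_1'$ and $\alpha\ne\alpha'$. Some $i$ has $\alpha_i>\alpha_i'$. Then $\beta_i'>\beta_i$, which forces $c_2>c_2'$. As the defender budgets agree, some $j$ has $\beta_j>\beta_j'$. Then $\alpha_j>\alpha_j'$, and so $\beta_j'>\beta_j$, a contradiction.

Now suppose $c_2>c_2'$ and $\beta\neq\beta'$. Some $j$ has $\beta_j>\beta_j'$, and then $\alpha_j>\alpha_j'$. The first part gives $c_1=c_1'$, so $\beta_j'\ge\beta_j$, again a contradiction. ∎

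**Lemma 5.** *A regular equilibrium is the only equilibrium for its budgets, and its thresholds are unique.*

*Proof.* Each strategy has a fractional coordinate, so (1) determines the thresholds $c$. Let $(\alpha',\beta')$ be a different equilibrium, with thresholds $c'$. We cannot have $c'=c$, since (2) leaves at most one free coordinate in each strategy and the budgets fix it. Lemma 4 leaves two cases.

Suppose $\alpha'=\alpha$, so that $c_2'=c_2$ and $c_1'\neq c_1$. By (1), $\beta_t'=\beta_t$ whenever $d_t\alpha_t\ne c_2$. In cases (b) and (c) of Definition 1, this applies to $t=i$ by (3). As $\alpha_i$ is fractional, we get $c_1'=c_1$, a contradiction. In case (a), $\beta'$ differs from $\beta$ only on $N(c)$, where $\beta_t'-\beta_t=(c_1-c_1')/a_t$. These differences cannot sum to zero.

Suppose $\beta'=\beta$, so that $c_1'=c_1$ and $c_2'\neq c_2$. Now $\alpha_t'=\alpha_t$ whenever $u_t-a_t\beta_t\ne c_1$. In cases (b) and (c), this applies to $t=j$ and gives $c_2'=c_2$, a contradiction. In case (a), $\alpha'$ differs from $\alpha$ only on $N(c)$, where $\alpha_t'-\alpha_t=(c_2'-c_2)/d_t$. Again the differences cannot sum to zero. ∎

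The *tile* of a cell or grid vertex is the set of budgets of regular equilibria whose thresholds lie there. The *Type II tiles* are the sets $(n-1,n)\times(h_n,m)$ for $1\le n\le m$. Empty tiles are discarded.

**Theorem 1.** *Under Assumption 1, the tiles are $O(m^2)$ pairwise disjoint open rectangles whose closures cover $[0,m]^2$. Their dimensions are as follows.*

| Origin of the tile | Type | Width (in $k_a$) | Height (in $k_d$) |
|---|---|---|---|
| Cell of width $x$ and height $y$ | I.A.i | $y\sum_{i\in N(c)}1/d_i$ | $x\sum_{j\in N(c)}1/a_j$ |
| Vertex $(u_i,d_j)$ | I.B.ii | $\lambda_i(d_j)$ | $\phi_j(u_i)$ |
| Vertex $(\ell_i,d_j)$ | I.B.iii | $1-\lambda_i(d_j)$ | $\phi_j(\ell_i)$ |
| Index $n$ | II | $1$ | $m-h_n$ |

*On each tile every equilibrium has the indicated type, and on a Type I tile the equilibrium is unique. Types I.A.ii, I.A.iii and I.B.i occur only on tile boundaries.*

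*Proof.* On a cell, $N(c)$ is constant, and

$$k_a=\text{const}+c_2\sum_{i\in N(c)}\frac1{d_i},\qquad k_d=\text{const}-c_1\sum_{j\in N(c)}\frac1{a_j}.\tag{4}$$

A cell with $N(c)\neq\emptyset$ is bounded, and (4) maps it bijectively onto the stated rectangle. At a vertex, $\alpha_i$ and $\beta_j$ range independently over the intervals in Definition 1, while all other coordinates are fixed. This gives the next two rows.

Lemmas 3 and 5 give the claims about types and uniqueness, as well as disjointness. By Lemmas 2 and 3, the budgets outside all tiles lie on finitely many lines. Hence the closed tiles cover the square. ∎

**Remark 1.** Consider a grid edge $\{b\}\times(d,d')$ whose two adjacent cells and two endpoints all have tiles. By (2), the budgets supported by this edge form a horizontal seam. Above the seam, from left to right, lie the tiles of $(b,d)$ and of the left cell. Below it lie the tiles of the right cell and of $(b,d')$. This staggered arrangement is that of the Pythagorean tiling by large and small squares.

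### 2.3. The Area of Each Type

Which tile contains a given budget pair depends on all $m$ targets. The total area of each type, however, is decided two targets at a time.

**Theorem 2.** *Under Assumption 1, the tiles of type $X$ have total area $\sum_{i,j=1}^mF_X(i,j)$, where*

$$\begin{aligned}F_{\rm I.A.i}(i,j)&=\lambda_i(d_j)\,[\phi_j(\ell_i)-\phi_j(u_i)],&F_{\rm I.B.ii}(i,j)&=\lambda_i(d_j)\,\phi_j(u_i),\\ F_{\rm I.B.iii}(i,j)&=[1-\lambda_i(d_j)]\,\phi_j(\ell_i),&F_{\rm II}(i,j)&=1-\phi_j(\ell_i).\end{aligned}$$

*For each $(i,j)$, these four numbers are nonnegative and sum to $1$.*

*Proof.* The last three formulas follow by summing areas in Theorem 1. By (4), the first area is

$$\int_{c_2>0}\sum_{i,j}\frac{\mathbf 1\{i,j\in N(c)\}}{d_ia_j}\,dc=\sum_{i,j}\frac{\min\{d_i,d_j\}}{d_i}\cdot\frac{\operatorname{length}([\ell_i,u_i]\cap[\ell_j,u_j])}{a_j}.$$

The two factors equal $\lambda_i(d_j)$ and $\phi_j(\ell_i)-\phi_j(u_i)$. The final assertion is immediate from the formulas. ∎

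**Corollary 1.** *Type I.A.i has area at least $m$. Each of I.B.ii, I.B.iii and II has area at most $\binom m2$.*

*Proof.* We have $F_{\rm I.A.i}(i,i)=1$. The other three terms are positive only if $u_j>u_i$, $d_j<d_i$ and $\ell_j<\ell_i$, respectively. ∎

**Example 1.** Take two targets with $(\ell,u,d)=(1,3,2)$ and $(2,4,1)$. The tiling is

```
 k_d
  2  +-------------+-------+-------+
     |     II      | I.A.i |       |
 3/2 +-------------+-------+I.B.iii|
     |                     |       |
  1  |        I.A.i        +-------+
     |                     | I.A.i |
 1/2 +-------------+-------+-------+
     |    I.A.i    |I.B.ii | I.A.i |
  0  +-------------+-------+-------+
     0             1      3/2      2   k_a
```

Types I.A.i, I.B.ii, I.B.iii and II have areas $11/4$, $1/4$, $1/2$ and $1/2$, in agreement with Theorem 2.

### 2.4. Computing Nash Equilibria for All Budgets

We count arithmetic operations, comparisons and rounding at unit cost.

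**Theorem 3.** *Under Assumption 1, $O(m^2)$ operations suffice to compute, for every $k\in\{1,\dots,m-1\}^2$, the payoffs $(v_a,v_d)$ of an equilibrium and a description from which any one of its coordinates can be read in constant time.*

*Proof.* Sort the parameters and compute all $h_n$. If $k_d\ge h_{k_a}$, use the equilibrium constructed in Lemma 3. Its payoffs are prefix sums of $\ell_i$ and of $w_i+d_i$. Every other integer pair lies in the closure of a Type I tile, because $h_n$ is nondecreasing.

On a cell, each target contributes a polynomial in $c$ of degree at most two to each of $k_a,k_d,v_a,v_d$. Crossing a grid line changes the contribution of one target. A sweep therefore computes the four totals on all cells in $O(m^2)$ time. The totals at a vertex, as functions of $\alpha_i$ and $\beta_j$, are obtained from an adjacent cell by replacing two contributions.

We now have the corners of every tile. For any budget in a tile, we can recover $c$ or $(\alpha_i,\beta_j)$, and then the payoffs, in constant time. These formulas extend to the closed tile, since limits of equilibria are equilibria. Finally, list the integer points of each closed tile. A point belongs to at most four closed tiles, so this takes $O(m^2)$ time. ∎

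## 3. Equilibrium Types in Large Random Games

Theorem 2 averages over real budgets, so it says nothing by itself about any integer pair. In this section we prescribe the budgets and let the targets be random.

**Assumption 2.** The vectors $(\ell_i,u_i,d_i,w_i)$ are independent with a common density $f$. This density is bounded, continuous and positive on

$$\mathcal D=\{0<\ell<u<1,\ -1<w<w+d<0\},$$

and vanishes elsewhere.

Assumption 1 then holds almost surely. We omit the index when referring to a single random target, and write $\mathbf 1_{N(c)}$ for the indicator that it belongs to $N(c)$. "With high probability" means with probability tending to $1$ as $m\to\infty$.

Let $\langle g\rangle_{u=t}$ denote the integral of $gf$ over the other three coordinates with $u=t$, and similarly for $\ell$ and $d$. For $c\in(0,1)^2$, define

$$P=\mathbb E[\mathbf 1_{N(c)}/d],\qquad Q=\mathbb E[\mathbf 1_{N(c)}/a],$$

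$$R_u=\langle\lambda(c_2)\rangle_{u=c_1},\qquad R_\ell=\langle1-\lambda(c_2)\rangle_{\ell=c_1},\qquad S=\langle\phi(c_1)\rangle_{d=c_2}.$$

These functions are positive, and they are finite and continuous by dominated convergence. For $Q$, first substitute

$$\ell=c_1-(1-y)a,\qquad u=c_1+ya,\qquad 0<y<1,\tag{5}$$

whose Jacobian $a$ cancels the singularity.

Put $\Phi(c)=(\Phi_a,\Phi_d)=\mathbb E\,\xi(c)$. By (2),

$$\Phi_a=\mathbb E[\lambda(c_2)\mathbf 1_{u>c_1}+(1-\lambda(c_2))\mathbf 1_{\ell>c_1}],\qquad\Phi_d=\mathbb E[\phi(c_1)\mathbf 1_{d>c_2}].$$

Fubini's theorem shows that $\Phi$ is continuously differentiable, with

$$D\Phi=\begin{pmatrix}-R_u-R_\ell&P\\-Q&-S\end{pmatrix},\qquad J:=\det D\Phi=PQ+R_uS+R_\ell S.\tag{6}$$

For $0<s<1$, let $h(s)=\mathbb E\,\phi(t)$, where $t$ is defined by $\Pr(\ell>t)=s$.

**Lemma 6.** *The map $\Phi$ is a diffeomorphism from $(0,1)^2$ onto $\mathcal R=\{\kappa\in(0,1)^2:\kappa_d<h(\kappa_a)\}$.*

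*Proof.* The formulas for $\Phi$ are continuous on $[0,1]^2$. For each $c_2\in[0,1]$, the function $\Phi_a$ decreases strictly from $1$ to $0$ in $c_1$. Thus $\Phi_a=\kappa_a$ defines a continuous curve parameterized by $c_2\in[0,1]$. Along it, $\Phi_d$ has derivative $-J/(R_u+R_\ell)<0$ for $0<c_2<1$, and runs from $h(\kappa_a)$ to $0$. So $\Phi$ is a bijection onto $\mathcal R$. It is a diffeomorphism since $J>0$. ∎

We need two more lemmas. The second is a version of the classical local limit theorem for densities (see Petrov, 1975), and is proved in the appendix.

**Lemma 7.** *Fix $c^*\in(0,1)^2$. There are $\tau\in(0,1)$ and a probability measure $\rho$ with a smooth, compactly supported density such that the law of $\xi(c)$ dominates $\tau\rho$ for all $c$ near $c^*$. This remains true if we count only targets in $N(c)$ whose three grid lines are at least some fixed positive distance from $c$.*

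*Proof.* On $N(c)$, use (5) together with $d=c_2/x$, so that $\xi(c)=(x,y)$. In the coordinates $(x,y,a,w)$, the density is $f\,ac_2/x^2$. Choose a point of $\mathcal D$ with $\ell<c_1^*<u$ and $d>c_2^*$. On a small fixed box around its new coordinates, this density is bounded below for all $c$ near $c^*$, and the three lines stay away from $c$. Now integrate out $a$ and $w$. ∎

**Lemma 8.** *With $\tau,\rho$ as above, let $\nu_r\ge\tau\rho$ be probability measures on $[0,1]^2$ with means $\mu_r$ and covariance matrices tending to $\Sigma$. Then $\Sigma$ is positive definite, and the $r$-fold convolution $\nu_r^{*r}$ dominates a measure with a density $p_r$ satisfying*

$$\sup_{z\in\mathbb R^2}\left|r\,p_r(r\mu_r+\sqrt r\,z)-g(z)\right|\to0,$$

*where $g$ is the centered Gaussian density with covariance $\Sigma$.*

We can now identify the three terms of $J$ with the three regular types.

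**Theorem 4.** *Under Assumption 2, let $k=k(m)$ be deterministic budgets, integer or not, with $k/m\to\kappa\in(0,1)^2$.*

*(i) If $\kappa_d>h(\kappa_a)$, then with high probability every equilibrium has Type II.*

*(ii) If $\kappa_d<h(\kappa_a)$, then with high probability the equilibrium is unique and regular. Its thresholds converge in probability to $c^*=\Phi^{-1}(\kappa)$, and*

$$\Pr(\mathrm{I.A.i})\to\frac{PQ}{J},\qquad\Pr(\mathrm{I.B.ii})\to\frac{R_uS}{J},\qquad\Pr(\mathrm{I.B.iii})\to\frac{R_\ell S}{J},$$

*with all functions evaluated at $c^*$. Each limit is positive.*

*Proof.* For (i), let $n=\lceil k_a\rceil$. The sample quantile $\ell_{(n)}$ converges in probability to the $t$ with $\Pr(\ell>t)=\kappa_a$. The law of large numbers, the monotonicity of $\phi$ and the continuity of $\mathbb E\phi$ give $h_n/m\to h(\kappa_a)$ in probability. Now apply Lemma 3.

For (ii), we prove three lower bounds that sum to one. Fix $K>0$ and put

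$$c^m=\Phi^{-1}(k/m),\qquad W=c^m+m^{-1/2}[-K,K]^2,\qquad B_\varepsilon=k+[-\varepsilon,\varepsilon]^2\quad(0<\varepsilon\le1).$$

For a regular type $X$, let $Z_X$ be the random set of budgets of regular equilibria of type $X$ with thresholds in $W$. Let $J_X$ be the corresponding term $PQ$, $R_uS$ or $R_\ell S$. We write $|\cdot|$ for area.

*Step 1: Expected area near $k$.* Define

$$q(c,\varepsilon)=\frac1{|B_\varepsilon|}\inf_{z\in[0,2]^2}\Pr\Big(z+\sum_{t=3}^m\xi_t(c)\in B_\varepsilon\Big).$$

Since the tiles are disjoint, (4) gives

$$|Z_{\rm I.A.i}\cap B_\varepsilon|=\sum_{i,j}\int_W\frac{\mathbf 1\{i,j\in N(c)\}}{d_ia_j}\,\mathbf 1\Big\{\sum_t\xi_t(c)\in B_\varepsilon\Big\}\,dc.\tag{7}$$

Similarly,

$$|Z_{\rm I.B.ii}\cap B_\varepsilon|=\sum_{\substack{i\ne j\\(u_i,d_j)\in W}}\int_0^{\lambda_i(d_j)}\!\!\int_0^{\phi_j(u_i)}\mathbf 1\Big\{(1+x,y)+\sum_{t\ne i,j}\xi_t(u_i,d_j)\in B_\varepsilon\Big\}\,dy\,dx.$$

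For I.B.iii, replace $u_i$ by $\ell_i$, let $x$ range over $(\lambda_i(d_j),1)$, and replace $(1+x,y)$ by $(1+x,1+y)$.

Discard the terms $i=j$ in (7). In every remaining term of the three formulas, condition on targets $i$ and $j$. Their joint contribution to the budgets lies in $[0,2]^2$, and the other targets are independent of them. Integrating over these two targets gives, for each $X$,

$$\frac{\mathbb E|Z_X\cap B_\varepsilon|}{|B_\varepsilon|}\ge m(m-1)\int_WJ_X(c)\,q(c,\varepsilon)\,dc.\tag{8}$$

*Step 2: Evaluation of the bound.* Uniformly for $y\in[-K,K]^2$,

$$m\,\Phi(c^m+y/\sqrt m)=k+\sqrt m\,D\Phi(c^*)y+o(\sqrt m).$$

The covariance of $\xi(c)$ is continuous in $c$. By Lemma 7, we may apply Lemma 8 with $r=m-2$ along any sequence of points of the windows $W$. Since $g$ is even and uniformly continuous, it follows that

$$m\,q(c^m+y/\sqrt m,\varepsilon)\ge g(D\Phi(c^*)y)-o(1),\tag{9}$$

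uniformly in $y$ and $\varepsilon$.

For fixed $m$, the ratio $|Z_X\cap B_\varepsilon|/|B_\varepsilon|$ is at most $1$, and it vanishes for small $\varepsilon$ unless $k\in\overline{Z_X}$. Letting $\varepsilon\to0$ in (8), and using the reverse Fatou lemma and (9), we obtain

$$\liminf_{m\to\infty}\Pr(k\in\overline{Z_X})\ge J_X(c^*)\int_{[-K,K]^2}g(D\Phi(c^*)y)\,dy.\tag{10}$$

*Step 3: Exclusion of the seams.* With high probability, some target belongs to $N(c)$ for all $c\in W$. Suppose this holds and $k\in\overline{Z_X}$. By compactness, there is an equilibrium at $k$ with thresholds $c\in W$.

If this equilibrium is not regular, then relation (ii) or (iii) of Lemma 2 holds. That relation contains a term strictly between $0$ and $1$ from a target $t\in N(c)$, which differs from the target defining the grid line. Given all other targets, the relation confines target $t$ to finitely many hyperplanes. There are finitely many choices of the grid line, $E$ and $t$, so this event has probability zero.

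Thus, almost surely, $k$ lies in an open Type I tile. This tile meets $Z_X$, so it has type $X$.

*Step 4: Conclusion.* As $K\to\infty$, the right side of (10) tends to $J_X(c^*)/J(c^*)$. The three resulting lower bounds concern disjoint events and sum to $1$ by (6). Each is therefore a limit, and the equilibrium is regular with high probability. Lemma 5 gives uniqueness. The thresholds converge in probability because, for every fixed $K$, the window $W$ shrinks to $c^*$. ∎

**Corollary 2.** *Under Assumption 2, choose $k$ uniformly from $\{1,\dots,m-1\}^2$, independently of the targets. For each of the four types $X$ in Theorem 2, the probability that every equilibrium has type $X$ tends to $\mathbb E\,F_X(1,2)$.*

*Proof.* Write $k=\lceil(m-1)\kappa\rceil$ with $\kappa$ uniform on $(0,1)^2$, and apply Theorem 4 with dominated convergence. For a regular type, Lemma 6 turns the limit into $\int_{(0,1)^2}J_X(c)\,dc$. By Fubini's theorem and the computation in Theorem 2, this equals $\mathbb E F_X(1,2)$. For Type II, the limit is $1-\int_0^1h=1-\mathbb E\,\phi_2(\ell_1)$. ∎

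**Example 2.** Let $f$ be constant, so that each player's two payoffs at a target are a sorted pair of uniform variables. Then $d$ is independent of $(\ell,u)$ and has density $2(1-d)$, which gives $\mathbb E\lambda_1(d_2)=13/18$. If $p$ is uniform on $[\ell_2,u_2]$, then

$$\mathbb E\phi_2(u_1)=\mathbb Ep^2=\tfrac{11}{36},\qquad\mathbb E\phi_2(\ell_1)=\mathbb E(2p-p^2)=\tfrac{25}{36}.$$

The limiting frequencies over integer budgets are therefore:

| I.A.i | I.B.ii | I.B.iii | II | Other three types |
|---|---|---|---|---|
| $182/648$ | $143/648$ | $125/648$ | $198/648$ | $0$ |

## 4. Defender Expected Utility from an Additional Resource

We now use the tiling to ask what one more resource is worth to the defender.

**Observation 1.** On a Type I tile, $\alpha$ does not depend on $k_d$, and $\beta$ changes only at targets with $d_i\alpha_i=c_2$. Hence $\partial v_d/\partial k_d=c_2>0$ throughout the tile.

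In the setting of Theorem 4(ii), this derivative converges in probability to $c_2^*$. A whole additional resource can cross seams, however, and its effect is quite different. Put

$$\delta_m=v_d(k_a,k_d+1)-v_d(k_a,k_d).$$

This is defined whenever both equilibria are unique, which happens with high probability. Recall that every single-target payoff has absolute value less than $1$.

**Theorem 5.** *Under the hypotheses of Theorem 4(ii), for every $M>0$,*

$$\liminf_{m\to\infty}\Pr(\delta_m<-M)>0\qquad\text{and}\qquad\liminf_{m\to\infty}\Pr(\delta_m>M)>0.$$

*Proof.* We keep the notation of the previous proof, with $K=1$, and evaluate $P$ and $Q$ at $c^*$. Define

$$P_m(c)=\frac1m\sum_{i\in N(c)}\frac1{d_i},\qquad Q_m(c)=\frac1m\sum_{i\in N(c)}\frac1{a_i},\qquad\omega_m(c)=\frac1{mP_m(c)}\sum_{i\in N(c)}\frac{w_i+d_i\phi_i(c_1)}{d_i}.$$

Let $\omega=P^{-1}\mathbb E[\mathbf 1_{N(c^*)}(w+d\phi(c_1^*))/d]$. This is a weighted average of numbers in $(-1,0)$, so $-1<\omega<0$.

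*Step 1: Uniform convergence.* We claim that $P_m,Q_m,\omega_m$ converge in probability to $P,Q,\omega$, uniformly on $W$. The summands of $P_m$ and $P_m\omega_m$ are bounded near $c^*$ and almost surely continuous at $c^*$. For these, dominated convergence and the law of large numbers suffice.

For $Q_m$, continuity of $Q$ and Scheffé's lemma give $\mathbb E[\,|\mathbf 1_{N(c^m)}-\mathbf 1_{N(c^*)}|/a\,]\to0$. Hence $Q_m(c^m)\to Q$ in probability. A target whose membership in $N(c)$ varies over $W$ has one of $\ell,u,d$ in a prescribed interval of length $2/\sqrt m$. Since $f$ is bounded, the expected number of such targets with $a<m^{-3/4}$ is $O(m^{-1/4})$. The expected sum of $1/a$ over the remaining such targets is $O(\sqrt m\log m)$. Markov's inequality proves the claim.

*Step 2: A configuration that causes a loss.* Set $\gamma=\frac13\min\{1+\omega,-\omega\}$, choose an integer $n>(M+1)/\gamma$, and put $L=2/Q+2n/P$. For $c\in W$, call a target *latent* if

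$$c_1-\frac1{2Qm}\le u\le c_1,\qquad\ell\le c_1^*/2,\qquad d\le c_2^*/2,\qquad w\le-1+\gamma.$$

Call it *distant* if each of its three grid lines is at distance at least $L/m$ from $c$. No target is both. Let $\mathcal E(c)$ be the event that $n$ targets are latent and all the others are distant.

Suppose that the equilibrium at $k$ is regular of type I.A.i, with thresholds $c\in W$, and that $\mathcal E(c)$ holds. By Step 1, we may assume that $Q/2<Q_m<2Q$, $P_m>P/2$ and $|\omega_m-\omega|<\gamma$ at $c$. Define

$$c_1'=c_1-\frac1{mQ_m},\qquad c_2'=c_2-\frac n{mP_m}.$$

Both thresholds move by less than $L/m$, and the first moves by more than $1/(2Qm)$. For large $m$, therefore, $c'$ lies in a cell and $N(c')=N(c)$. Each latent target changes from $(0,0)$ to $(1,0)$. On $N(c)$, total attack falls by $n$ and total coverage rises by $1$. Nothing else changes.

Thus $c'$ gives the unique equilibrium at $(k_a,k_d+1)$. The contribution of $N(c)$ to $v_d$ changes from $c_2mP_m\omega_m$ to $c_2'(mP_m\omega_m+1)$. Consequently,

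$$\delta_m=c_2'+\sum_{t\text{ latent}}(w_t-\omega_m)<1-n\gamma<-M.\tag{11}$$

*Step 3: The probability of this configuration.* Let $Z'\subseteq Z_{\rm I.A.i}$ consist of the budgets whose thresholds satisfy $\mathcal E(c)$. Formula (7) holds for $Z'$ with the indicator of $\mathcal E(c)$ inserted. We bound each term with $i\neq j$ as follows, uniformly in $c\in W$.

- Require $i$ and $j$ to be distant. By Lemma 7, the expectation of their weight $\mathbf 1\{i,j\in N(c)\}/(d_ia_j)$ on this event is bounded below.
- A target is latent with probability at least a positive constant times $1/m$, and distant with probability $1-O(1/m)$. Hence, with probability bounded below, exactly $n$ of the other $m-2$ targets are latent and the rest are distant.
- Condition on which targets are latent. They contribute $(0,0)$ almost surely. The other $m-2-n$ vectors $\xi_t(c)$ are independent, with a common law within $O(1/m)$ of the original in total variation. This law still dominates $\tau\rho$. The mean of the sum changes by $O(1)$, so Lemma 8 again gives (9).

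As in (8) and (10), it follows that $\liminf\Pr(k\in\overline{Z'})>0$. By Step 3 of Theorem 4, outside an event of vanishing probability such a $k$ lies in an open I.A.i tile. The thresholds are continuous on that tile, and $\{c\in W:\mathcal E(c)\text{ holds}\}$ is closed. So the configuration of Step 2 occurs, which proves the first assertion.

For the second, replace $w\le-1+\gamma$ by $w\ge-\gamma$ in the definition of a latent target. The same argument applies, and the identity in (11) now gives $\delta_m>n\gamma>M$. ∎

By Fatou's lemma over $\kappa\in\mathcal R$, for every fixed $M$ the expected number of integer budget pairs at which one more resource costs the defender more than $M$ is $\Theta(m^2)$.

## 5. Conclusion

In this work, we have determined how the seven equilibrium types of an additive security game with distinct parameters are arranged in the plane of budgets. Four types fill rectangles whose total areas are sums over pairs of targets, and the other three lie on the seams. The tiling solves all integer budget pairs in quadratic time. For the large random games of Assumption 2, with budget ratios in $\mathcal R$, the thresholds become deterministic, but neither the type nor the value of one more defender resource does.

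Several questions remain for future work:

- Does the tiling near a prescribed budget pair converge to a stationary random tiling, and what is the limiting law of $\delta_m$?
- Does Theorem 4 extend to zero-sum games with fully protective resources? There the law of $\xi(c)$ is singular and Lemma 7 fails.
- What is the limiting law of the type on the critical curve $\kappa_d=h(\kappa_a)$?

## Appendix A. Proof of Lemma 8

Write $\nu_r=\tau\rho+\sigma_r$, where $\sigma_r\geq0$ has mass $1-\tau$. The covariance of $\nu_r$ is at least $\tau$ times that of $\rho$, so $\Sigma$ is positive definite. The measure $\nu_r^{*r}-\sigma_r^{*r}$ is nonnegative and dominated by $\nu_r^{*r}$. Its Fourier transform is $\psi_r=\hat\nu_r^{\,r}-\hat\sigma_r^{\,r}$.

Put $b=1-\tau+\tau|\hat\rho|$. Since $\rho$ has a smooth, compactly supported density, $\hat\rho$ is integrable and $b(t)\le\exp(-\eta\min\{|t|^2,1\})$ for some $\eta>0$. Both $|\hat\nu_r|$ and $|\hat\sigma_r|$ are at most $b$. Therefore

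$$|\psi_r|\le\min\{2b^r,\ r|\hat\rho|\,b^{r-1}\}.$$

In particular $\psi_r$ is integrable, so the measure has a continuous density $p_r$. By Fourier inversion, the supremum in the lemma is at most

$$\frac1{4\pi^2}\int_{\mathbb R^2}\left|e^{-\mathrm i\sqrt r\,\mu_r\cdot t}\,\psi_r(t/\sqrt r)-e^{-t^T\Sigma t/2}\right|dt.$$

The integrand tends to zero pointwise. This follows from Taylor's theorem, since the third moments are uniformly bounded and $|\hat\sigma_r|^r\le(1-\tau)^r$. On $|t|\le\sqrt r$, the integrand is dominated by $2e^{-\eta|t|^2}+e^{-t^T\Sigma t/2}$. On $|t|>\sqrt r$, its integral is at most $r^2e^{-\eta(r-1)}\|\hat\rho\|_1$ plus a Gaussian tail. Both parts tend to zero. ∎
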